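# How Much Is the Marginal Distribution Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David, Lu and Pál conjectured that giving a PAC learner the marginal distribution lowers its sample complexity by at most a constant factor depending on the hypothesis class, in both the realizable and the agnostic setting. The known counterexamples have infinite VC dimension. For VC dimension $d$ and accuracy $\varepsilon$, the best known bounds on the realizable factor were $\Omega(d)$ and $O(d\log(1/\varepsilon))$, and the agnostic question was open.

We determine the worst-case factor in both settings, at constant confidence and allowing a constant loss in accuracy:

1. In the realizable setting it is $\Theta(d+\log(1/\varepsilon))$.
2. In the agnostic setting it is $\Theta(d\log(1/\varepsilon))$.

Both conjectures fail for a single class of VC dimension one. More generally, for every class we find the largest factor attained by its subclasses. It stays bounded as $\varepsilon\to0$ exactly when the star number is finite.

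## 1 Introduction

An unlimited supply of unlabeled data can at best tell a learner the marginal distribution $D$. The *fixed-distribution* model of Benedek and Itai (1991), in which $D$ is given, therefore marks the limit of what semi-supervised learning can achieve without assumptions linking $D$ to the labels. On the hardest marginals this knowledge is useless, because the classical lower bounds hold for a known $D$. On easier marginals, a learner tailored to $D$ might do much better than any learner that must handle all marginals at once. This leads to the question:

<p align="center"><i>By what factor can <b>knowing the marginal</b> reduce the number of labels?</i></p>

Ben-David, Lu and Pál (2008, Conjectures 4 and 5) proposed an answer.

**Conjecture 1.1 (Ben-David, Lu and Pál, Informal).** For every class $H$ there are a constant $c(H)$ and a single learner that, on every marginal $D$ and for all small $\varepsilon$ and $\delta$, uses at most $c(H)$ times as many samples as the best learner tailored to $D$. This holds in both the realizable and the agnostic setting.

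Both statements fail for classes of infinite VC dimension, which may be unlearnable when $D$ is unknown (Dudley et al., 1994; Darnstädt, Simon and Szörényi, 2013; Globerson et al., 2017). For VC classes the evidence pointed the other way. Darnstädt et al. bounded the realizable factor by $O(d\log(1/\varepsilon))$ for classes containing the two constant functions, and Golovnev, Pál and Szörényi (2019) showed that it can be $\Omega(d)$. Thus the realizable conjecture for VC classes rests on the logarithm. The survey of Mey and Loog (2019) records the agnostic version of the upper bound as an open problem.

We resolve both questions using a distinction drawn by Hopkins, Kane, Lovett and Mahajan (2025). A learner that succeeds on $D$ forces $H$ to have a small cover under $D$. They showed that such a cover can be used to *analyze* a procedure that never finds it, and also that it can be hidden among decoys so that no procedure can *use* it. The first phenomenon gives our realizable upper bound, and the second gives our lower bounds. Their decoys require unbounded VC dimension. Ours are hypotheses of small mass, of which a class of VC dimension $d$ can hold $(1/\varepsilon)^{\Omega(d)}$.

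Call the factor in Conjecture 1.1 the *value of the marginal*. Its order is determined by two known parameters, the star number $s$ and the local entropy $\Lambda(\varepsilon)$, defined in Section 2.

**Theorem 1.2 (The Realizable Value, Informal Theorem 3.6).** For every class, the largest realizable value over its subclasses is
$$\Theta\big(d+\log\min\{s,1/\varepsilon\}\big).$$
The worst case for VC dimension $d$ is $\Theta(d+\log(1/\varepsilon))$.

So the logarithm of Darnstädt et al. is necessary, but it is added to $d$ and does not multiply it. With label noise the product is correct.

**Theorem 1.3 (The Agnostic Value, Informal Theorem 3.10).** For every class, the largest agnostic value over its subclasses is $\Theta(d+\Lambda(\varepsilon))$. The worst case for VC dimension $d$ is $\Theta(d\log(1/\varepsilon))$.

**Corollary 1.4 (Informal Corollary 3.11).** One class of VC dimension one refutes both parts of Conjecture 1.1. In either setting, a common constant works for all subclasses of $H$ if and only if $H$ has finite star number.

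Finally, we return to the assumption of Darnstädt et al. that $H$ contains both constants. The realizable logarithm survives this assumption, but the agnostic value becomes much smaller.

**Proposition 1.5 (Informal Proposition 3.12).** For classes containing both constants, the agnostic value is $O(\log^2(2d)+d\varepsilon\log(1/\varepsilon))$, and the second term is necessary.

We do not know whether the term $\log^2(2d)$ is needed. Our formulas also concern the maximum over subclasses, and a formula for the value of an individual class remains open.

## 2 Background and Related Work

### 2.1 Learning With and Without the Marginal

We identify binary classifiers on a domain $X$ with subsets of $X$, and write $d_D(f,g)=D(f\triangle g)$. The class $H$ has VC dimension $1\le d<\infty$. We make the usual measurability assumptions, and logarithms are natural. A learner maps labeled samples of any size to classifiers. It may be randomized and improper, and may depend on $H$ and $\varepsilon$.

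**Definition 2.1 (Sample Complexity).** Let $n_A(D,\varepsilon)$ be the least $n\ge1$ such that, for every sample size at least $n$ and every target $h\in H$, the learner $A$ outputs $f$ with $d_D(f,h)\le\varepsilon$ with probability at least $9/10$. Let $n^*(D,\varepsilon)=\min_A n_A(D,\varepsilon)$.

Define $n_A^{\rm ag}$ and $n^{*,\rm ag}$ in the same way, requiring $\mathrm{err}_P(f)\le\inf_{h\in H}\mathrm{err}_P(h)+\varepsilon$ for every distribution $P$ on $X\times\{0,1\}$ with marginal $D$.

The learner attaining $n^*$ may depend on $D$, and we call it *tailored*. Like Darnstädt et al., we allow the learner that does not know $D$ a constant loss in accuracy. This only strengthens lower bounds.

**Definition 2.2 (Value of the Marginal).** Fix any integer $L\ge60$, and set
$$V(H,\varepsilon)=\inf_A\sup_D\frac{n_A(D,L\varepsilon)}{n^*(D,\varepsilon)},\qquad \overline V(H,\varepsilon)=\sup_{\emptyset\ne G\subseteq H}V(G,\varepsilon).$$
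The agnostic versions are $V^{\rm ag}$ and $\overline V^{\rm ag}$.

One-element subclasses show that $\overline V,\overline V^{\rm ag}\ge1$. Throughout, $0<\varepsilon\le\varepsilon_0(L)$, where the threshold $\varepsilon_0(L)$ does not depend on the class. The letters $c,C$ denote positive absolute constants, and $c_L,C_L$ may depend on $L$.

### 2.2 Star Number, Local Entropy, and Standard Tools

**Definition 2.3 (Star Number; Hanneke and Yang, 2015).** The star number $s\le\infty$ is the supremum of those $k$ for which there are points $x_1,\dots,x_k$ and hypotheses $h_0,\dots,h_k\in H$ with $(h_i\triangle h_0)\cap\{x_1,\dots,x_k\}=\{x_i\}$ for all $i\ge1$.

**Definition 2.4 (Local Entropy).** Let $\Lambda(\varepsilon)$ be the maximum of $\log|G|$ over all distributions $D$, radii $r\ge\varepsilon$, centers $h_0\in H$, and sets $G\subseteq\{h\in H:d_D(h,h_0)\le2r\}$ whose pairwise distances exceed $r$.

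This is the worst-case doubling dimension of $H$ above scale $\varepsilon$. None of $d,s,\Lambda$ increases on passing to a subclass. We use the following results.

**Fact 2.5 (Haussler, 1995).** Under any distribution, a subset of $H$ with pairwise distances exceeding $u\in(0,1]$ has at most $e(d+1)(2e/u)^d$ members.

**Fact 2.6 (Vapnik and Chervonenkis, 1971; Boucheron et al., 2005, Theorem 5.1).** Consider a family of sets of VC dimension at most $d$ and $t$ independent samples.

1. The probability that some set has empirical and true mass differing by more than $1/2$ is at most $4e^{-t/32}\sum_{i\le d}\binom{2t}{i}$.
2. If $t\ge Cd\log(1/\varepsilon)/\varepsilon$, then with probability at least $19/20$ every set of mass at most $4\varepsilon$ has empirical mass at most $10\varepsilon$.

**Fact 2.7 (Aden-Ali et al., 2024).** Split $n$ realizable examples into three equal parts and choose a consistent hypothesis for each part by any fixed rule. Their majority vote, *Majority-of-Three*, has expected error at most $Cd/n$.

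**Fact 2.8 (Fano's Inequality).** Let $i$ be uniform in $[M]$ and draw $n$ samples from $P_i$. Suppose each possible output of a procedure is correct for at most $K\le M/2$ indices, and that the procedure is correct with probability at least $9/10$. Then for every distribution $Q$,
$$n\max_i\mathrm{KL}(P_i\|Q)\ge0.4\log(M/K).$$

Indeed, data processing gives the lower bound $0.9\log(M/K)-1/3$.

### 2.3 Further Related Work

**Semi-supervised learning.** Ben-David et al. (2008) proved their conjectures for basic classes on the line under smooth marginals. Göpfert et al. (2019) studied when unlabeled data can improve the rate of convergence in the number of labels. Conjecture 1.1 asks for more than equal rates, since its constant must be uniform over marginals.

**Competing with tailored learners.** Darnstädt and Simon (2011) compete with tailored learners on most marginals under a known prior. Dughmi and Pour (2026a,b) compete with guarantees that can be certified from unlabeled data, at a quadratic cost in sample size. Their second paper also turns a tailored learner into a packing bound in order to analyze consistent learners. Our realizable bound needs a local version of that count.

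**Hidden covers.** Planting a hypothesis among decoys goes back to Dudley et al. (1994). It is used by Darnstädt et al. (2013), Golovnev et al. (2019) and Hopkins et al. (2025). Running a learner on all labelings of a sample to obtain a cover appears in Benedek and Itai (1991) and Hopkins et al. (2022).

**Local complexity.** Upper bounds through local entropy are well established (Bshouty et al., 2009; Zhivotovskiy and Hanneke, 2018), and our agnostic upper bounds use standard chaining. Hanneke and Yang (2015) related $\Lambda$ to $d$ and $s$. The new point in Theorem 1.3 is that any large local packing can be converted into an advantage for the tailored learner.

## 3 Results and Proof Overview

Section 3.1 treats the realizable setting and Section 3.2 the agnostic one. Section 3.3 draws the consequences for Conjecture 1.1. Complete proofs are in Sections 4 to 6.

### 3.1 Realizable Learning vs. the Star Number

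We begin with the upper bound.

**Proposition 3.1.** For every $D$, Majority-of-Three satisfies
$$n_A(D,3\varepsilon)\le C\big(d+\log\min\{s,1/\varepsilon\}\big)\,n^*(D,\varepsilon).$$

*Sketch.* If the tailored learner needs $\Omega(1/\varepsilon)$ samples, Fact 2.7 suffices. Otherwise $H$ breaks into tight, well separated clusters, and we count them at each distance from the target by running the tailored learner on nearby labelings. A wrong cluster survives only if one member differs from its representative on every example where the representative errs. Conditioned on the representative's error region, this is a deviation of constant size, so its VC cost is $d$ with no logarithm. The logarithm comes only from the number of clusters. ∎

Each term has a matching construction. For the logarithm, the target is hidden among the points that the sample happens to miss.

**Lemma 3.2.** Let $C\le M\le(2L\varepsilon)^{-1/2}$ and $G=\{g_1,\dots,g_M\}$. Suppose there are a classifier $b$ and points $x_0,\dots,x_M$ on which $g_i$ differs from $b$ exactly at $x_i$. Then $V(G,\varepsilon)\ge c\log M$.

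For the term $d$ we need exponentially many decoys, so they must overlap. From now on put
$$a=\varepsilon/3,\qquad K=448L,\qquad T=K^2.$$

**Definition 3.3 (Scattered Class).** A finite class $G$ is *$\varepsilon$-scattered* under $D$ if there is a classifier $b$ such that the sets $g\triangle b$, for $g\in G$, have masses in $[a/8,a]$ and pairwise intersections of mass at most $a/T$. The mass $w$ of their union is the *width*.

We plant one member by multiplying the mass of its set by $K+1$. The tailored learner then has only two candidates to compare. Any other learner must find out which set was planted.

**Lemma 3.4 (Planting).** Let $G$ be $\varepsilon$-scattered with width $w$ and $|G|\ge K^2$. There are marginals $(D_g)_{g\in G}$ such that:

1. Both $n^*(D_g,\varepsilon)$ and $n^{*,\rm ag}(D_g,\varepsilon)$ are at most $C_L/\varepsilon$.
2. Every learner has $\max_g n_A(D_g,L\varepsilon)\ge c_L\log|G|/w$.
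3. Every learner has $\max_g n_A^{\rm ag}(D_g,L\varepsilon)\ge c_L\log|G|/\varepsilon$.

The last two parts show how the settings differ. Without noise, a positive label points directly at the planted set, so the decoys must be crowded into a small region. With noise they may be spread over the whole domain. Error-correcting codes supply both kinds.

**Lemma 3.5.** Let $k\ge1$ and $6T\le q\le1/a$ be integers. On $Tkq+1$ points there is an $\varepsilon$-scattered class of width at most $qa$ with at least $(q/eT)^k$ members. Its VC dimension is at most $k$, and at most $k+1$ after adding both constants.

Together these results give the first formula.

**Theorem 3.6.** For every class $H$,
$$c_L\big(d+\log\min\{s,1/\varepsilon\}\big)\le\overline V(H,\varepsilon)\le C\big(d+\log\min\{s,1/\varepsilon\}\big).$$
The supremum of $V(H,\varepsilon)$ over classes of VC dimension at most $d$ is $\Theta_L(d+\log(1/\varepsilon))$.

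### 3.2 Agnostic Learning vs. Local Entropy

A tailored agnostic learner also constrains the geometry of $H$.

**Lemma 3.7.** Let $r\ge4\varepsilon$. If $h_1,\dots,h_M\in H$ have pairwise $d_D$-distances in $(r,4r]$, then
$$\log M\le160\,n^{*,\rm ag}(D,\varepsilon)\,\varepsilon^2/r.$$

If $H$ has diameter $\Delta\ge8\varepsilon$ under $D$, the tailored learner therefore needs $\Omega(\Delta/\varepsilon^2)$ samples. Empirical risk minimization (ERM) comes within a factor $O(1+\Lambda(\varepsilon))$ of this.

**Proposition 3.8.** For every $D$, ERM satisfies $n_A^{\rm ag}(D,60\varepsilon)\le C(1+\Lambda(\varepsilon))\,n^{*,\rm ag}(D,\varepsilon)$.

The lower bound takes more work, because the members of a local packing may overlap almost entirely. We remove overlaps by repeatedly deleting a region that many members share. Only $O_L(1)$ deletions occur, so the deleted region has mass comparable to the radius of the packing and carries only $O_L(d)$ of its entropy.

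**Lemma 3.9 (Extraction).** If $\Lambda(\varepsilon)\ge C_Ld$, then $H$ has an $\varepsilon$-scattered subclass with at least $e^{\Lambda(\varepsilon)/(4T)}$ members.

**Theorem 3.10.** For every class $H$,
$$c_L\big(d+\Lambda(\varepsilon)\big)\le\overline V^{\rm ag}(H,\varepsilon)\le C\big(d+\Lambda(\varepsilon)\big).$$
The supremum of $V^{\rm ag}(H,\varepsilon)$ over classes of VC dimension at most $d$ is $\Theta_L(d\log(1/\varepsilon))$.

### 3.3 The Conjectures and Classes With Constants

To refute Conjecture 1.1 we need one class that works for all $\varepsilon$. On distinct points $z_M$ and $x_{M,i}$, define
$$H_1=\big\{\{z_M,x_{M,i}\}:M\ge2,\ 1\le i\le M\big\}.$$

**Corollary 3.11.**

1. The class $H_1$ has VC dimension one, and both $V(H_1,\varepsilon)$ and $V^{\rm ag}(H_1,\varepsilon)$ are $\Theta_L(\log(1/\varepsilon))$. The lower bounds hold at every fixed confidence $1-\delta\ge9/10$, with constants depending on $\delta$. The realizable lower bound also holds after adding both constants to $H_1$.
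2. Each of $\overline V(H,\varepsilon)$ and $\overline V^{\rm ag}(H,\varepsilon)$ is bounded as $\varepsilon\to0$ if and only if $s<\infty$.

If $H$ contains both constants, even a tailored agnostic learner needs $\Omega(1/\varepsilon^2)$ samples. For small $\varepsilon$ this is more than the cost of locating a hidden cover.

**Proposition 3.12.** If $H$ contains both constants, then
$$V^{\rm ag}(H,\varepsilon)\le C\big(\log^2(2d)+d\varepsilon\log(1/\varepsilon)\big).$$
For every $d\ge2$ and $\varepsilon$, some such class of VC dimension at most $d$ has $V^{\rm ag}(H,\varepsilon)\ge c_Ld\varepsilon\log(1/\varepsilon)$.

## 4 Detailed Proofs of Section 3.1

We use an observation of Hanneke and Yang (2015).

**Lemma 4.1.** For $h\in H$ and finite $G\subseteq H$, the union of the sets $g\triangle h$, for $g\in G$, is the union of at most $s$ of them.

*Proof.* In a minimal subfamily with the same union, each set contains a point lying in no other. These points form a star with center $h$. ∎

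**Proof of Proposition 3.1.** Let $m=n^*(D,\varepsilon)$, attained by a learner $B$. If $m\ge1/(100\varepsilon)$, then Fact 2.7 and Markov's inequality show that $O(d/\varepsilon)=O(dm)$ samples suffice. Assume $m<1/(100\varepsilon)$, and put $\sigma=\min\{s,m\}$.

*Clusters.* Suppose $u=d_D(g,g')>2\varepsilon$. On a sample that misses $g\triangle g'$, the learner $B$ fails for at least one of these two targets. Hence $1-mu\le(1-u)^m\le1/5$, so
$$u\ge\frac{4}{5m}>80\varepsilon.\tag{1}$$
Being within distance $2\varepsilon$ is therefore an equivalence relation on $H$. Call its classes *clusters*. Fix the target $h$ and choose a representative of each cluster, with $h$ representing its own.

*Counting clusters.* For an integer $j\ge1$, let $N_j$ be the number of representatives within distance $j/m$ of $h$. Draw $m$ unlabeled points and the randomness of $B$. Call such a representative $g$ *good* if both of the following hold:

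- It differs from $h$ in at most $2j$ sample positions.
- Given the labels of $g$, the learner $B$ outputs a classifier within $\varepsilon$ of $g$.

By Markov's inequality, each is good with probability at least $9/10-1/2=2/5$. Distinct good representatives induce distinct labelings, since no classifier is within $\varepsilon$ of both.

By Lemma 4.1, the positions where good representatives differ from $h$ lie in a set of size at most $\min\{m,2js\}\le2j\sigma$. So at most $\sum_{i\le2j}\binom{2j\sigma}{i}\le(e\sigma)^{2j}$ representatives are good. Taking expectations gives
$$N_j\le\tfrac52(e\sigma)^{2j}.\tag{2}$$

*Eliminating one cluster.* Take a representative $g\ne h$, and let $E=g\triangle h$ and $u=D(E)$. Draw $n$ examples labeled by $h$, and condition on exactly $t$ of them falling in $E$.

If a member $g'$ of the cluster of $g$ is consistent with the sample, then $g'\triangle g$ contains all $t$ of these points. By (1), its mass conditioned on $E$ is at most $2\varepsilon/u\le1/40$. The sets $g'\triangle g$ form a family of VC dimension at most $d$, and
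$$\sum_{i\le d}\binom{2t}{i}\le128^d(1+1/128)^{2t}\le128^de^{t/64}.$$
By Fact 2.6(1), the cluster has a consistent member with conditional probability at most $4\cdot128^de^{-t/64}$. Averaging over $t\sim\mathrm{Bin}(n,u)$ and using $1-e^{-1/64}\ge1/70$ bounds the unconditional probability by
$$4\cdot128^de^{-nu/70}.\tag{3}$$

*Eliminating all wrong clusters.* Group the representatives by $j=\lceil mu\rceil$. By (1), $mu\ge j/2$. By (2) and (3), some wrong cluster has a consistent member with probability at most
$$10\cdot128^d\sum_{j\ge1}(e\sigma)^{2j}e^{-nj/(140m)}.$$
This is at most $1/30$ for every $n\ge Cm(d+\log\sigma)$.

Apply this bound to each third of the sample. With probability at least $9/10$, all three hypotheses are within $2\varepsilon$ of $h$. Their majority errs only where at least two of them err, so its error is at most $3\varepsilon$. Finally, $\sigma\le\min\{s,1/\varepsilon\}$. ∎

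**Proof of Lemma 3.2.** Put $\beta=2L\varepsilon\le M^{-2}$ and $p=1/(2M-2)$. Let $D_i$ give mass $\beta$ to $x_i$, mass $1/2-\beta$ to $x_0$, and mass $p$ to each other $x_j$. Call an example *flipped* if its label differs from $b$.

The learner tailored to $D_i$ outputs $g_j$ if it sees $x_j$ flipped, and otherwise outputs $g_i$. On $m$ samples it identifies the target except with probability $(1-p)^m$. Thus $n^*(D_i,\varepsilon)=O(M)$.

Now fix any learner. Choose $i$ uniformly, and give it $n=\lfloor(M\log M)/4\rfloor$ samples from $D_i$ labeled by $g_i$. The point $x_i$ appears with probability at most $n\beta=o(1)$ as $M\to\infty$.

Each of the other $M-1$ points $x_j$, $j\ge1$, is missed with probability $(1-p)^n\ge e^{-2n/M}\ge M^{-1/2}$. These events are pairwise negatively correlated, so by Chebyshev's inequality at least one occurs with probability $1-o(1)$.

Hence, with probability $1-o(1)$, no example is flipped and at least two of $x_1,\dots,x_M$ are missed. Such a sample has the same likelihood under every missed index and likelihood zero under the others. The posterior of $i$ is therefore uniform on at least two values.

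Since $L\varepsilon<\beta\le p$, an output of error at most $L\varepsilon$ must agree with $g_i$ on all of $x_1,\dots,x_M$. This holds for at most one $i$. The learner succeeds with probability at most $1/2+o(1)$, so $n_A(D_i,L\varepsilon)>n$ for some $i$. ∎

**Proof of Lemma 3.4.** Flipping all labels and predictions on $b$ changes no error, so assume $b=\emptyset$. For $g\in G$, let $Z_g=1+KD(g)$, which lies in $[1,2]$ since $\varepsilon\le\varepsilon_0(L)$. Let $D_g$ have density $(1+K\mathbf 1_g)/Z_g$ with respect to $D$. Then $D_g(g)\le(K+1)a$, and every $g'\ne g$ satisfies
$$D_g(g')\le a+Ka/T\le2a,\qquad D_g(g\setminus g')\ge\frac{K+1}{2}\Big(\frac a8-\frac aT\Big)\ge a.\tag{4}$$

*Tailored learners.* In the realizable case, output $\emptyset$ if some example in $g$ is labeled $0$, and output $g$ otherwise. By (4), $O(\log(1/\delta)/a)$ samples give error at most $2a$ with probability $1-\delta$.

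In the agnostic case, run ERM on $\{\emptyset,g\}$. By Bernstein's inequality, $O(K\log(1/\delta)/a)$ samples suffice to come within $a$ of the better of the two with probability $1-\delta$. By (4), the excess error over $G$ is then at most $3a=\varepsilon$. This proves part 1.

*Hard labelings.* In the realizable case, let $P_g$ be $D_g$ labeled by $g$. Let $Q$ be $D$ labeled by a fair coin on $U=\bigcup_{g\in G}g$, and by $0$ elsewhere. The ratio $dP_g/dQ$ is at most $1$ outside $U$ and at most $2K+2$ on $U$. Since $w\ge a/8$,
$$\mathrm{KL}(P_g\|Q)\le(w+Ka)\log(2K+2)\le C_Lw.\tag{5}$$

In the agnostic case, let $Q$ be $D$ with an independent label that equals $1$ with probability $1/4$. Let $R_g$ be the unnormalized restriction of $D$ to $g$, with all labels $1$. Set $P_g=(Q+KR_g)/Z_g$, which has marginal $D_g$. The ratio $dP_g/dQ$ is at most $1+4K$ on $g\times\{1\}$ and at most $1$ elsewhere. So
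$$\mathrm{KL}(P_g\|Q)\le(K+1)a\log(1+4K)\le C_L\varepsilon.\tag{6}$$

*One output serves few members.* For a classifier $f$, the quantity $Z_g\big(\mathrm{err}_{P_g}(f)-\mathrm{err}_{P_g}(g)\big)$ equals
$$D(f\setminus g)+(K+1)D(g\setminus f)\qquad\text{or}\qquad\tfrac12\big(D(f)-D(g)\big)+KD(g\setminus f)$$
in the realizable and agnostic cases respectively. If $f$ has excess error at most $L\varepsilon$, this quantity is at most $6La$. In both cases it follows that
$$D(f)\le14La,\qquad D(f\cap g)\ge\frac a8-\frac{7La}{K}\ge\frac a{16}.$$
If one $f$ satisfied these bounds for $K$ different members, inclusion–exclusion would give
$$D(f)\ge\frac{Ka}{16}-\binom K2\frac aT\ge28La-\frac a2>14La,$$
a contradiction.

So each output is correct for fewer than $K$ members. Let $n$ be the largest sample complexity of the learner over the marginals $D_g$. Fact 2.8 and $|G|\ge K^2$ give
$$n\max_g\mathrm{KL}(P_g\|Q)\ge0.2\log|G|.$$
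Parts 2 and 3 now follow from (5) and (6). ∎

**Proof of Lemma 3.5.** We use the Gilbert–Varshamov argument. A function $[Tk]\to[q]$ agrees in at least $k$ places with at most
$$\binom{Tk}{k}q^{Tk-k}\le(eT/q)^kq^{Tk}$$
functions. Greedy selection yields at least $(q/eT)^k$ functions, any two of which agree in fewer than $k$ places. Let $G$ consist of their graphs in $[Tk]\times[q]$.

Give each grid point mass $a/(Tk)$, and put the remaining mass $1-qa$ on one extra point. Each graph has mass $a$, and pairwise intersections have mass less than $a/T$.

If $G$ shattered $k+1$ points, two distinct members would share $k$ of them, which is impossible. If $G$ together with the constants shattered $k+2$ points, two different traces of size $k+1$ would give the same contradiction. ∎

**Proof of Theorem 3.6.** The upper bound is Proposition 3.1 applied to each subclass. For the lower bound it suffices to treat each term separately. Since $\overline V\ge1$, we may assume that the term is large.

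Every class on a shattered set is the restriction of a subclass of $H$. Apply Lemma 3.5 on such a set with $q=6T$ and $k=\lfloor(d-1)/(6T^2)\rfloor$. This gives a scattered subclass with at least $2^k$ members and width at most $2T\varepsilon$. Lemma 3.4 then yields
$$\overline V(H,\varepsilon)\ge c_Ld\qquad\text{and}\qquad\overline V^{\rm ag}(H,\varepsilon)\ge c_Ld.\tag{7}$$

Next apply Lemma 3.2 to a star on $M+1$ points, where $M=\min\{s-1,\lfloor(2L\varepsilon)^{-1/2}\rfloor\}$. For $\varepsilon\le\varepsilon_0(L)$ this gives $\overline V(H,\varepsilon)\ge c\log\min\{s,1/\varepsilon\}$.

For the worst case, take the class of all subsets of $d$ points, and the class of subsets of $\mathbb N$ of size at most one. The second has VC dimension one and $s=\infty$. ∎

## 5 Detailed Proofs of Section 3.2

Write $\Lambda=\Lambda(\varepsilon)$.

**Proof of Lemma 3.7.** Assume $M\ge2$ and let $\gamma=\varepsilon/r\le1/4$. Under $P_i$, draw $x\sim D$ and give it the label $h_i(x)$ with probability $1/2+\gamma$. A classifier $f$ has excess error $2\gamma\,d_D(f,h_i)$. Excess at most $\varepsilon$ thus means $d_D(f,h_i)\le r/2$, which holds for at most one $i$. Moreover,
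$$\mathrm{KL}(P_i\|P_1)=d_D(h_i,h_1)\cdot2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le4r\cdot16\gamma^2=\frac{64\varepsilon^2}{r}.$$
Apply Fact 2.8, with each output correct for at most one index. ∎

**Proof of Proposition 3.8.** Let $\Delta$ be the $d_D$-diameter of $H$. If $\Delta\le60\varepsilon$, every hypothesis in $H$ is accurate enough. Otherwise Lemma 3.7 with $M=2$ and $r=\Delta/2$ gives $n^{*,\rm ag}(D,\varepsilon)\ge c\Delta/\varepsilon^2$. It remains to show that ERM succeeds for all $n\ge C(1+\Lambda)\Delta/\varepsilon^2$.

Fix $P$ with marginal $D$, and let $P_n$ be the empirical measure. Fix $h_0\in H$ and define
$$\phi_h(x,y)=\mathbf 1[h(x)\ne y]-\mathbf 1[h_0(x)\ne y],\qquad\psi_h=\mathbf 1_{h\triangle h_0},\qquad Z=\sup_hP_n\psi_h.$$
Both $|\phi_h-\phi_{h'}|$ and $|\psi_h-\psi_{h'}|$ equal $\mathbf 1_{h\triangle h'}$.

Condition on the sample and use the empirical distance on $H$. Put $r_j=2^j\varepsilon$, and let $J\ge0$ be least with $r_J\ge Z$. Definition 2.4 applies to the empirical marginal, so every ball of radius $r_{j+1}$ is covered by at most $e^\Lambda$ balls of radius $r_j$ centered in $H$.

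Starting from $h_0$, we obtain a tree with at most $e^{\Lambda(J-j)}$ nodes at level $j$. Each is within $r_{j+1}$ of its parent, and level $0$ is an $\varepsilon$-cover. By the maximal inequality for finitely many Rademacher sums, the Rademacher average of either family is at most
$$\varepsilon+\sum_{j<J}\sqrt{\frac{2r_{j+1}\big(\Lambda(J-j)+\log2\big)}{n}}\le\varepsilon+C\sqrt{\frac{(1+\Lambda)Z}{n}}.$$
Here we used that $r_J<2Z$ when $J\ge1$.

By symmetrization, Jensen's inequality and the choice of $n$, both $\mathbb E\sup_h|(P_n-P)\phi_h|$ and $\mathbb E\sup_h|(P_n-P)\psi_h|$ are at most $2\varepsilon+\varepsilon\sqrt v$, where $v=\mathbb EZ/(2\Delta)$. The bound for $\psi$ gives
$$2\Delta v\le\Delta+2\varepsilon+\varepsilon\sqrt v.$$
As $\Delta>60\varepsilon$, this forces $v\le1$. Hence $\mathbb E\sup_h|(P_n-P)\phi_h|\le3\varepsilon$.

The excess error of ERM is at most twice this supremum. By Markov's inequality it is at most $60\varepsilon$ with probability at least $9/10$. ∎

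The next proof passes to a popular subfamily, as in proofs of the sunflower lemma.

**Proof of Lemma 3.9.** Take $D$, $r\ge\varepsilon$, $h_0$ and a packing of size $e^\Lambda$ as in Definition 2.4. Fix any point $x_0$, and keep at least half of the packing so that all kept members agree at $x_0$. Let $b$ take their common value at $x_0$ and equal $h_0$ elsewhere.

Let $\mathcal F_0$ be the family of sets $g\triangle b$ for the kept members $g$. These sets avoid $x_0$, have mass at most $2r$, and have pairwise distances exceeding $r$. The family has VC dimension at most $d$. Put $\theta=|\mathcal F_0|^{-1/(2T)}$ and $U_0=\emptyset$.

*Removing overlaps.* At stage $t$, say that $S,S'\in\mathcal F_t$ *collide* if
$$D\big((S\cap S')\setminus U_t\big)\ge2r/T.$$
If some $S$ collides with at least $\theta|\mathcal F_t|$ members, let $\mathcal F_{t+1}$ consist of those members and put $U_{t+1}=U_t\cup S$. Otherwise stop.

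By induction, each member of $\mathcal F_t$ has mass at most $2r(1-t/T)$ outside $U_t$. No collision is possible at $t=T$, so the process stops by then. The final family $\mathcal F$ and region $U$ satisfy
$$|\mathcal F|\ge\theta^T|\mathcal F_0|=|\mathcal F_0|^{1/2}\ge1/\theta,\qquad D(U)\le2Tr.$$
Repeatedly select a member, and remove it together with all members that collide with it. Each step removes at most $1+\theta|\mathcal F|\le2\theta|\mathcal F|$ sets. We thus select at least $1/(2\theta)$ sets, no two of which collide.

*Keeping mass outside $U$.* Apply Fact 2.5 to $D$ conditioned on $U$, with $u=1/(8T)$. It splits the selected sets into at most $e(d+1)(16eT)^d$ groups, within each of which $D((S\triangle S')\cap U)\le r/2$. If $D(U)=0$, use a single group.

Keep the largest group. Its members have pairwise distances exceeding $r/2$ outside $U$, so at most one has mass at most $r/4$ there. Discard that one. Outside $U$, the remaining sets have masses in $[r/4,2r]$ and pairwise intersections of mass below $2r/T$.

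*Rescaling.* Multiply the restriction of $D$ to $X\setminus U$ by $a/(2r)\le1$, and put the remaining mass on $x_0$. The hypotheses corresponding to the remaining sets are $\varepsilon$-scattered under this distribution. When $\Lambda\ge C_Ld$, their number is at least
$$\frac{(e^\Lambda/2)^{1/(2T)}}{2e(d+1)(16eT)^d}-1\ge e^{\Lambda/(4T)}.\qquad∎$$

**Proof of Theorem 3.10.** The upper bound is Proposition 3.8 applied to each subclass. If $\Lambda\ge C_Ld$ for a large enough $C_L$, Lemmas 3.9 and 3.4 give $\overline V^{\rm ag}(H,\varepsilon)\ge c_L\Lambda$. Together with (7), this proves the lower bound in all cases.

For the worst case, Fact 2.5 gives $\Lambda\le Cd\log(1/\varepsilon)$. Conversely, apply Lemma 3.5 with $k=d$ and $q=\lfloor1/a\rfloor$. The resulting scattered class has VC dimension at most $d$ and $\log|G|\ge(d/2)\log(1/\varepsilon)$. Parts 1 and 3 of Lemma 3.4 complete the proof. ∎

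## 6 Detailed Proofs of Section 3.3

**Proof of Corollary 3.11.** *Part 1.* A shattered pair must lie inside a hypothesis, so it has the form $\{z_M,x_{M,i}\}$. No hypothesis contains $x_{M,i}$ without $z_M$, so $H_1$ has VC dimension one. The upper bounds follow from Theorems 3.6 and 3.10.

For the realizable lower bound, use the construction of Lemma 3.2 on the block $M=\lfloor(2L\varepsilon)^{-1/2}\rfloor$, with $x_0=z_M$ and $b=\{z_M\}$. Hypotheses from other blocks vanish on the support, and the tailored learner outputs $\emptyset$ when it sees $z_M$ labeled $0$. If the constants are added, it outputs the constant $1$ when it sees two different points $x_{M,j}$ labeled $1$. These rules take priority over the rule in Lemma 3.2. The tailored learner uses $O(M\log(1/\delta))$ samples, while every single learner needs $\Omega(M\log M)$ on one of the marginals.

For the agnostic lower bound, let $M=\lceil1/a\rceil$ and let $D$ be uniform on $x_{M,1},\dots,x_{M,M}$. Block $M$ is $\varepsilon$-scattered under $D$. All other hypotheses have mass zero, so the tailored learner of Lemma 3.4 competes with all of $H_1$. It uses $O_L(\log(1/\delta)/\varepsilon)$ samples, and part 3 of that lemma gives the lower bound.

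*Part 2.* The realizable statement is immediate from Theorem 3.6. For the agnostic statement, Theorem 3.10 reduces it to showing that $\Lambda(\varepsilon)$ is bounded exactly when $s<\infty$.

The uniform distribution on a star of size $M\le1/\varepsilon$, with $r=1/M$, shows that $\Lambda(\varepsilon)\ge\log M$. Conversely, by Lemma 4.1, the members of a packing in Definition 2.4 differ from $h_0$ only inside a region of mass at most $2sr$. Conditioned on this region, their distances exceed $1/(2s)$. Fact 2.5 gives $\Lambda(\varepsilon)\le Cd\log(2s)$. ∎

**Proof of Proposition 3.12.** Let $m=n^{*,\rm ag}(D,\varepsilon)$ and $W=m\varepsilon^2$. Lemma 3.7 applied to the two constants with $r=1/2$ gives $W\ge c$. We analyze ERM through covers under $D$, which ERM itself never computes.

Put $r_j=2^j\cdot4\varepsilon$, and let $J$ be least with $r_J\ge1$. By Lemma 3.7, each ball of radius $r_{j+1}$ is covered by at most $e^{160W/r_j}$ balls of radius $r_j$. Iterating this bound, and also using Fact 2.5, we find for each $j<J$ an $r_j$-cover $\mathcal C_j\subseteq H$ with
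$$\log(2|\mathcal C_j|)\le E_j:=C\min\{W/r_j,\ d\log(e/r_j)\}.$$
Let $\mathcal C_J=\{h_0\}$ for any $h_0\in H$, and link each member of $\mathcal C_j$ to a nearest member of $\mathcal C_{j+1}$.

Define $\phi_h$ as in the proof of Proposition 3.8. The increment of $\phi$ along a link at level $j$ is bounded by $1$ and has variance at most $r_{j+1}$. Bernstein's maximal inequality gives
$$\mathbb E\max_{h\in\mathcal C_0}|(P_n-P)\phi_h|\le C\sum_{j<J}\Big(\sqrt{\frac{r_jE_j}{n}}+\frac{E_j}{n}\Big).$$
We bound the sum in three parts:

- The $O(\log(2d))$ levels with $r_j\ge d^{-2}$ each contribute $O(\sqrt{W/n})$ to the square-root terms.
- The finer levels contribute $O(1/\sqrt n)$ to the square-root terms in total, by the second bound on $E_j$.
- The terms $E_j/n$ sum to $O(W/(\varepsilon n))$.

For $n\ge Cm\log^2(2d)$ the expectation is therefore at most $\varepsilon/20$. The maximum is then at most $\varepsilon$ with probability at least $19/20$.

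Every $h\in H$ is within $4\varepsilon$ of some $h'\in\mathcal C_0$. The symmetric differences of pairs in $H$ form a family of VC dimension $O(d)$. By Fact 2.6(2), if also $n\ge Cd\log(1/\varepsilon)/\varepsilon$, then with probability at least $19/20$ all such pairs $h,h'$ have empirical distance at most $10\varepsilon$.

On both events, $\sup_h|(P_n-P)\phi_h|\le15\varepsilon$, so ERM has excess error at most $30\varepsilon$. Thus
$$n_A^{\rm ag}(D,30\varepsilon)\le Cm\log^2(2d)+\frac{Cd\log(1/\varepsilon)}{\varepsilon}.$$
Dividing by $m\ge c/\varepsilon^2$ proves the upper bound.

For the lower bound, add both constants to the class of Lemma 3.5 with $k=d-1$ and $q=\lfloor1/a\rfloor$. On the planted marginal $D_g$, ERM over $\{\emptyset,g,X\}$ has excess error at most $\varepsilon$ after $O(1/\varepsilon^2)$ samples, by (4). Enlarging a class only makes the learner's task harder. So by Lemma 3.4, every single learner needs $c_Ld\log(1/\varepsilon)/\varepsilon$ samples on some $D_g$. Taking the ratio proves the claim. ∎
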